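\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}

\title{Sharp intensity thresholds and universal dynamics for Plug-and-Play Majorization-Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Plug-and-Play Majorization-Minimization (PnP-MM) algorithm for Poisson inverse problems. Its convergence proof builds the EM majorant at the current iterate, whereas its closed-form updates build it at the denoised image. We show that the convergence of these updates depends on the brightness of the reconstruction. For quadratic smoothness priors, step size $\tau$, weight $\lambda$, Lipschitz constant $L$ and uniform sensitivity $s$, we prove global linear convergence for every forward operator when the fixed point lies in an explicit range of intensities. The lower end of the range tends to $\tau s/4$ as $\lambda\to0$, and the upper end to $s/(\lambda L)$ as $\tau\to0$. For local convergence the ends are $\tau s/8$ and $2s/(\lambda L)$. All four constants are optimal. Below $\tau s/8$, the algorithm can simulate every quadratic differential equation, and so can oscillate forever on a strictly convex problem. The same happens at arbitrarily small step sizes for Huber-type and non-convex priors.
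\end{abstract}

\section{Introduction}

In photon-limited imaging, an image $x\in\R^d_+$ is observed through counts $y\in\R^m_+$ with mean $Ax$, where the matrix $A$ has non-negative entries. It is usually estimated by minimizing $h=f+\lambda g$, where $g$ is a regularizer and
\begin{equation*}
f(x)=\sum_i\big[(Ax)_i-y_i\log (Ax)_i\big]
\end{equation*}
is the Poisson negative log-likelihood. Plug-and-Play (PnP) methods \cite{pnp} access $g$ through a denoiser, which can be trained to be a gradient step on $g$ \cite{gs}. The step on $f$ is harder, because $\nabla f$ is not Lipschitz and the proximal operator of $f$ is not explicit.

Modrzyk \textit{et al.} \cite{source} replace $f$ by its Expectation Maximization (EM) majorant $F_{\rm EM}(\cdot,\tilde x)$, which touches $f$ at an anchor point $\tilde x$. They analyze the iteration
\begin{equation}
x^{(n+\frac12)}=x^{(n)}-\tau\lambda\nabla g(x^{(n)}),\qquad
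x^{(n+1)}=\mathrm{Prox}_{\tau F_{\rm EM}(\cdot,\,x^{(n)})}\big(x^{(n+\frac12)}\big).
\label{eq:mfb}
\end{equation}
If $\nabla g$ is $L$-Lipschitz, $\tau\lambda L<1$ and $h$ is bounded below, then $h$ decreases along (\ref{eq:mfb}) and $x^{(n+1)}-x^{(n)}\to0$. The closed-form updates that they call PnP-MM are slightly different, since they compute the EM step from the denoised image:
\begin{equation}
x^{(n+1)}=\mathrm{Prox}_{\tau F_{\rm EM}(\cdot,\,x^{(n+\frac12)})}\big(x^{(n+\frac12)}\big).
\label{eq:pnpmm}
\end{equation}
This choice appears in both displayed versions of the algorithm \cite[Sec.~III]{source}, and it is named there as the difference with De Pierro's method \cite[Sec.~IV-B]{source}. The descent argument does not apply to it.

It is natural to feed the EM step with the cleanest image available, and on a fixed positive image the two updates differ only by $O(\tau^2)$. We therefore ask when the majorant can be anchored at the denoised image without losing convergence. The answer involves a quantity that is absent from the usual step-size rule: the intensity of the pixels.

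Our contributions are as follows:
\begin{itemize}
\item For quadratic smoothness priors, we prove that (\ref{eq:pnpmm}) converges globally when its fixed point is neither too dark nor too bright. The condition does not involve the dimension or the conditioning of $A$.
\item We show that the four limiting thresholds, two for global and two for local convergence, cannot be improved.
\item For general smooth priors, we give a criterion under which (\ref{eq:pnpmm}) simulates every quadratic vector field. It covers dark images, Huber-type and non-convex priors, and non-uniform sensitivities.
\end{itemize}

Section \ref{sec:related} reviews earlier work and fixes the notation. Section \ref{sec:main} states the results, and Section \ref{sec:examples} applies the last one to common priors. The proofs are in the Appendix.

\section{Related works}
\label{sec:related}

\subsection{Majorization-Minimization algorithms}

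Products and quotients of vectors are element-wise, and $s=A^\top\one$ is the sensitivity. We assume that $A$ has no zero row and that each pixel is seen by a bin with $y_i>0$. For $u>0$, set
\begin{equation*}
B(u)=\tau A^\top\frac{y}{Au}>0 .
\end{equation*}
Up to terms independent of $x$, we have $\tau F_{\rm EM}(x,u)=\sum_j[\tau s_jx_j-u_jB_j(u)\log x_j]$. Its minimizer is the MLEM update \cite{shepp}. The proximal step $T(u)=\mathrm{Prox}_{\tau F_{\rm EM}(\cdot,u)}(u)$ is the positive solution $x$ of
\begin{equation}
x\,(x-u+\tau s)=u\,B(u).
\label{eq:T}
\end{equation}
Thus (\ref{eq:pnpmm}) reads $x^{(n+1)}=T(x^{(n+\frac12)})$.

Convergence proofs for penalized EM, from De Pierro \cite{depierro} to the non-convex analysis of Adly \textit{et al.} \cite{adly}, use a majorant that touches the objective at the current iterate. For plain MLEM, Csisz\'ar and Tusn\'ady \cite{ct} compare the iterates with a solution in Kullback--Leibler divergence. Our Lemma \ref{lem:data} adapts their argument to $T$.

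Alternating MLEM with a linear filter gives the EMS algorithm \cite{ems}, which is the limit of (\ref{eq:pnpmm}) for quadratic $g$ when $\tau\to\infty$ with $\tau\lambda$ fixed. EMS has fixed points \cite{latham}, and it converges for sufficiently wide filters \cite{fan}. A nonlinear modification of the filter makes it a descent method \cite{nems}. Mustafovic and Thielemans \cite{mt} showed that filtering between iterations makes the resolution depend on the object. These results do not treat the proximal step $T$ or give thresholds on the intensity.

\subsection{Plug-and-Play framework}

Convergent PnP schemes take their two steps in the same geometry, which is Euclidean in \cite{gs} and given by Burg's entropy in \cite{bregman}. For linear kernel denoisers, Nair \textit{et al.} \cite{nair} prove convergence in an inner product adapted to the denoiser, and Gavaskar \textit{et al.} \cite{gavaskar} show that PnP-ADMM can diverge in the wrong one. In (\ref{eq:pnpmm}), the denoiser is Euclidean, while the metric of the data step changes with the image.

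Our last theorem follows the idea of realizing prescribed vector fields on an invariant manifold, which comes from the theory of parabolic equations \cite{polacik}. Its proof ends with a slow-fast reduction in the spirit of \cite{fenichel}, for which we give a direct argument.

\section{Convergence of Plug-and-Play Majorization-Minimization}
\label{sec:main}

By (\ref{eq:T}), a positive fixed point $x^*$ of (\ref{eq:pnpmm}) with denoised image $u^*>0$ satisfies
\begin{equation*}
\nabla f(u^*)+\lambda\,\frac{x^*+\tau s}{u^*}\,\nabla g(x^*)=0 .
\end{equation*}
In general $x^*$ is not a stationary point of $h$. For small $\lambda$, the gradient of the prior is multiplied by about $1+\tau s/x$, and this factor is large on dark pixels.

\begin{definition}
A problem is a \emph{smoothing problem} if the sensitivity is the same number $s$ at every pixel, and
\begin{equation*}
g(x)=\frac12\sum_{j<l}w_{jl}(x_j-x_l)^2,\qquad L=2\max_j\sum_{l\ne j}w_{jl},\qquad \tau\lambda L<1,
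\end{equation*}
where the symmetric weights $w_{jl}\ge0$ define a connected graph.
\end{definition}

The number $L$ is the usual Lipschitz bound for $\nabla g$. The denoising step is $x\mapsto Sx$, where $S=I-\tau\lambda\nabla^2g$ is symmetric, stochastic and positive semidefinite. The objective $h$ is strictly convex.

Let $\psi(t)=t-1-\log t$. To a positive fixed point $x^*$ we associate the numbers
\begin{equation*}
p=\sqrt{\frac{\tau s}{\min_j x^*_j}},\qquad q=\frac{\lambda L\max_j x_j^*}{s},\qquad
\theta=1-\frac p2-(1+p)^4q,\qquad \theta_{\rm loc}=1-\frac p{\sqrt8}-(1+p)^4\frac q2,
\end{equation*}
the weights $\pi=x^*(x^*-Sx^*+\tau s)$, which are positive by (\ref{eq:T}), and the functions
\begin{align*}
\mathcal L(x)&=\frac12\|x-x^*\|^2+\tau\lambda\, g(x-x^*)+\sum_j\pi_j\,\psi\Big(\frac{x_j}{x_j^*}\Big),\\
\mathcal D(x)&=2\theta\lambda\, g(x-x^*)+\sum_iy_i\,\psi\Big(\frac{(ASx)_i}{(ASx^*)_i}\Big).
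\end{align*}

\begin{theorem}
\label{th:conv}
On every smoothing problem, (\ref{eq:pnpmm}) has a positive fixed point. Let $x^*$ be one.
\begin{enumerate}
\item If $\theta>0$, then for every $x^{(0)}>0$,
\begin{equation*}
\mathcal L(x^{(n+1)})\le\mathcal L(x^{(n)})-\tau\mathcal D(x^{(n)}),\qquad
\min_{0\le n<N}\mathcal D(x^{(n)})\le\frac{\mathcal L(x^{(0)})}{\tau N},
\end{equation*}
and $x^{(n)}$ converges linearly to $x^*$.
\item If $\theta_{\rm loc}>0$, then $x^*$ is stable, and $x^{(n)}$ converges linearly to $x^*$ from every nearby starting point.
\end{enumerate}
\end{theorem}

The hypotheses and the $1/N$ bound depend on $(A,y)$ only through $s$ and $x^*$. The linear rate may depend on $A$. If the range of intensities is fixed and one parameter tends to zero, the hypotheses take the following form.
\begin{center}
\begin{tabular}{l|c|c}
 & $\lambda\to0$ & $\tau\to0$\\ \hline
Global convergence & $\min_j x^*_j>\tau s/4$ & $\max_j x^*_j<s/(\lambda L)$\\
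Local convergence & $\min_j x^*_j>\tau s/8$ & $\max_j x^*_j<2s/(\lambda L)$
\end{tabular}
\end{center}
Each entry is optimal, even for nearly constant images.

\begin{definition}
Fix $\tau,\lambda,L,s$ with $\tau\lambda L<1$. A gray level $\xi>0$ is \emph{ambiguous} if there are smoothing problems with these constants that have a fixed point $x^*$ with $\max_j|x_j^*-\xi|$ arbitrarily small, and a second positive fixed point. It is \emph{unstable} if there are such problems in which the Jacobian of (\ref{eq:pnpmm}) at $x^*$ has a real eigenvalue larger than $1$, with or without a second fixed point.
\end{definition}

\begin{theorem}
\label{th:sharp}
Let $\tau,L,s,\xi>0$.
\begin{enumerate}
\item If $\xi<\tau s/4$, then $\xi$ is ambiguous for all small enough $\lambda$. If $\xi<\tau s/8$, then $\xi$ is unstable for all small enough $\lambda$.
\item Let $\tau\lambda L<1$. If $\xi>s/(\lambda L)-\tau s$, then $\xi$ is ambiguous. If $\xi>2s/(\lambda L)-\tau s$, then $\xi$ is unstable.
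\end{enumerate}
\end{theorem}

By the second part, no step size is small enough to stabilize every problem with intensities above $2s/(\lambda L)$.

We now turn to general priors. Let $g_0$ be a regularizer for images with $d_0$ pixels, smooth on a connected open set $\mathcal O\subset(0,\infty)^{d_0}$. We apply it to each of $K$ slices or patches, so that $g(x^1,\dots,x^K)=\sum_i g_0(x^i)$. This does not change the Lipschitz constant of the gradient. Fix $\tau>0$ and a sensitivity $s_0\in(0,\infty)^{d_0}$, and set
\begin{equation*}
\omega(z)=\one+\frac{\tau s_0}{z},\qquad V(z)=\omega(z)\,\nabla g_0(z).
\end{equation*}
We write $V'$ for the Jacobian of $V$, and assume:
\begin{itemize}
\item[(a)] $\ip{v}{V'(z)v}$ takes both signs for $z\in\mathcal O$ and $v\in\R^{d_0}$;
\item[(b)] for some $j\ne l$, the function $(\omega_j-\omega_l)\,\partial_j\partial_lg_0$ is not constant on $\mathcal O$.
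\end{itemize}

\begin{theorem}
\label{th:univ}
Assume (a) and (b). Let $Z:\R^k\to\R^k$ be polynomial of degree at most $2$, let $\mathcal B$ be an open ball centered at $0$, and let $\eta>0$. There exist an integer $K$, a matrix $A$ with positive entries and sensitivity $(s_0,\dots,s_0)$, noiseless data $y=A\bar x$ with $\bar x\in\mathcal O^K$, a smooth map $c:\mathcal O^K\to\R^k$ and a constant $\kappa>0$ with the following property.

For all small enough $\lambda$, there is an open set $\mathcal U$, relatively compact in $\mathcal O^K$, such that $c(\mathcal U)=\mathcal B$ and, whenever $x^{(n)}\in\mathcal U$, the iteration (\ref{eq:pnpmm}) satisfies
\begin{equation}
\Big\|\frac{c(x^{(n+1)})-c(x^{(n)})}{\kappa\lambda}-Z\big(c(x^{(n)})\big)\Big\|\le\eta .
\label{eq:euler}
\end{equation}
If moreover $c(x^{(n+1)})\in\mathcal B$, then $x^{(n+1)}\in\mathcal U$.
\end{theorem}

In other words, PnP-MM runs Euler's method for $\dot c=Z(c)$, with an error $\eta$ on the field, for as long as $c$ stays in the ball. The Lorenz system is one admissible choice. The prior $g_0$ and the step size are given in advance, and $Z$ is encoded in the measurements.

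\begin{corollary}
\label{cor:osc}
Assume (a) and (b). There exist $K$, $A$ and $y$ as above such that, for all small enough $\lambda$ and all $x^{(0)}$ in a non-empty open set, the iterates of (\ref{eq:pnpmm}) stay in a compact subset of $\mathcal O^K$ and $\inf_n\|x^{(n+1)}-x^{(n)}\|>0$.
\end{corollary}

The vanishing residual proved in \cite{source} for (\ref{eq:mfb}) therefore does not carry over to (\ref{eq:pnpmm}), however small $\tau\lambda L$ is.

\section{Examples}
\label{sec:examples}

We take $\mathcal O=(\xi_-,\xi_+)^{d_0}$ and, except in the last example, $s_0=s\one$. The function in (b) then vanishes where $z_j=z_l$. So (b) holds as soon as a mixed derivative of $g_0$ is not identically zero, that is, unless the denoiser acts pixel by pixel.

\subsection{Pairwise potentials}

Let $g_0(z)=\phi(t)$ with $t=z_1-z_2$. The symmetric part of $V'$ has diagonal entries $\omega_1\phi''-\tau s\phi'/z_1^2$ and $\omega_2\phi''+\tau s\phi'/z_2^2$, and off-diagonal entry $-(\omega_1+\omega_2)\phi''/2$. Its determinant is
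\begin{equation*}
\frac{\tau s}{z_1^2z_2^2}\Big[t\phi'\phi''\,(z_1+z_2)-\tau s\big(\phi'-\tfrac12t\phi''\big)^2\Big],
\end{equation*}
and (a) holds if this is negative somewhere.

For $\phi(t)=t^2/2$, the bracket is $t^2(z_1+z_2-\tau s/4)$. Theorem \ref{th:univ} thus applies in every intensity range with $\xi_-<\tau s/8$, which is the threshold of Theorems \ref{th:conv} and \ref{th:sharp}.

For a smoothed Huber potential, the bracket is negative in the linear regime, where $\phi''=0$ and $\phi'\neq0$. If the range is wide enough to reach this regime, Theorem \ref{th:univ} applies for \emph{every} $\tau>0$, although the prior is convex.

\subsection{Learned regularizers}

Suppose that $g_0$ couples two pixels and has an indefinite Hessian at one image in $\mathcal O$. Since $V'\to\nabla^2g_0$ as $\tau\to0$, Theorem \ref{th:univ} applies for all small enough $\tau$. For a smooth gradient-step denoiser, these hypotheses can be certified by three Hessian-vector products.

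\subsection{Non-uniform sensitivity}

Let $g_0(z)=(z_1-z_2)^2/2$, and let the two entries of $s_0$ differ. Then (b) holds, and at $z_1=z_2$ the symmetric part of $V'$ has determinant $-(\omega_1-\omega_2)^2/4<0$. Theorem \ref{th:univ} applies for every $\tau$ and in every intensity range.

\section{Discussions}

Anchoring the majorant at $x^{(n)}$ costs the same as anchoring it at the denoised image, and it retains the descent property. If the second choice is preferred, the intensities should enter the choice of parameters. For scale, $\tau=0.3$ and $s=1$ are typical of the deblurring experiments of \cite{source}, and they give $\tau s/8\approx10/255$.

Our results have limits. Theorem \ref{th:conv} covers quadratic priors, and its hypothesis concerns the fixed point rather than the data. It is sharp in the two limits of the table. Between them, we do not know whether $\tau s/4<x^*<s/(\lambda L)-\tau s$ suffices for global convergence. The operators in Theorems \ref{th:sharp} and \ref{th:univ} are built for the purpose, and the starting points in Corollary \ref{cor:osc} need not include the constant image. These results rule out general guarantees for the updates displayed in \cite{source}. They do not show that the experiments reported there fail to converge, and we have run no experiments ourselves.

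\section{Conclusion}

Moving the anchor of the EM majorant by half a step replaces the descent of an objective with a stability condition on the intensities. For quadratic smoothing, we proved convergence under such a condition and identified its four sharp limiting constants. We also showed that, for a broad class of priors, the same iteration can follow any quadratic vector field. Finding the thresholds for a given blur or scanner geometry is a natural next step.

\section{Appendix}

Replacing $(x,y,\tau,\lambda)$ by $(\gamma x,\gamma y,\gamma\tau,\lambda/\gamma)$ multiplies all iterates by $\gamma$ and leaves $S$, $p$ and $q$ unchanged. For smoothing problems we may therefore assume $\tau s=1$ when convenient. Auxiliary notation is local to each subsection unless stated otherwise.

\subsection{An inequality for the data step}

\begin{lemma}
\label{lem:data}
Let $u,u^*>0$, $x=T(u)$, $x^*=T(u^*)$ and $\pi=u^*B(u^*)$. Then
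\begin{equation*}
\ip{(x-x^*)-(u-u^*)}{x-x^*}+\sum_j\pi_j\psi\Big(\frac{x_j}{x^*_j}\Big)
\le\sum_j\pi_j\psi\Big(\frac{u_j}{u^*_j}\Big)-\tau\sum_iy_i\psi\Big(\frac{(Au)_i}{(Au^*)_i}\Big).
\end{equation*}
\end{lemma}

\begin{proof}
Let $r=x/x^*$ and $\kappa=uB(u)/\pi$. By (\ref{eq:T}), $(x-x^*)-(u-u^*)=\pi\kappa/x-\pi/x^*$. The inner product is therefore
\begin{equation*}
\sum_j\pi_j\Big(\kappa_j+1-\frac{\kappa_j}{r_j}-r_j\Big)=\sum_j\pi_j\big[\psi(\kappa_j)-\psi(\kappa_j/r_j)-\psi(r_j)\big].
\end{equation*}
Since $\psi\ge0$, the left-hand side of the lemma is at most $\sum_j\pi_j\psi(\kappa_j)$.

Set $\alpha_{ij}=A_{ij}u_j^*/(Au^*)_i$, $\rho=u/u^*$ and $\beta_i=\sum_j\alpha_{ij}\rho_j=(Au)_i/(Au^*)_i$. Then $\sum_j\alpha_{ij}=1$, $\pi_j=\tau\sum_iy_i\alpha_{ij}$ and $\pi_j\kappa_j=\tau\sum_iy_i\alpha_{ij}\rho_j/\beta_i$. Jensen's inequality gives
\begin{equation*}
\sum_j\pi_j\psi(\kappa_j)\le\tau\sum_{i,j}y_i\alpha_{ij}\psi(\rho_j/\beta_i)
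=\tau\sum_iy_i\Big[\log\beta_i-\sum_j\alpha_{ij}\log\rho_j\Big]
=\sum_j\pi_j\psi(\rho_j)-\tau\sum_iy_i\psi(\beta_i).\qedhere
\end{equation*}
\end{proof}

\subsection{An inequality for the denoising step}

Consider a smoothing problem with a positive fixed point $x^*$. For $x>0$, write
\begin{equation*}
a=x^*,\quad \bar a=Sa,\quad \delta=x-a,\quad r=\frac xa,\quad \bar r=\frac{Sx}{\bar a},\quad D_{jl}=\delta_j-\delta_l,
\end{equation*}
and define
\begin{equation*}
\mathcal E(\delta)=\ip{\delta}{(I-S)\delta}=\sum_{j<l}S_{jl}D_{jl}^2=2\tau\lambda g(\delta),\qquad
\Delta(x)=\mathcal E(\delta)+\sum_j\pi_j\big[\psi(r_j)-\psi(\bar r_j)\big].
\end{equation*}
The sum in $\Delta$ can be negative. The next lemma shows that $\mathcal E$ compensates for it.

\begin{lemma}
\label{lem:den}
If $\theta>0$, then $\Delta(x)\ge\theta\,\mathcal E(\delta)$ for all $x>0$. If $\theta_{\rm loc}>0$, then $\Delta(x)\ge\frac12\theta_{\rm loc}\,\mathcal E(\delta)$ for all $x$ near $x^*$.
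\end{lemma}

\begin{proof}
\emph{1) Constants.} Assume $\tau s=1$, so that $\pi=a(1+a-\bar a)$ and $a_j,\bar a_j\ge p^{-2}$. Under either hypothesis $q(1+p)^4<2$, and so $qp^2\le1/8$. Since $\sum_{l\ne j}S_{jl}\le\tau\lambda L/2=q/(2\max a)$, we have
\begin{equation}
\sum_{l\ne j}S_{jl}a_l\le\frac q2,\qquad \sum_{l\ne j}S_{jl}\le\frac{qp^2}2\le\frac1{16}.
\label{eq:mass}
\end{equation}
In addition $a_j-\bar a_j\le q/2$ and $\bar a_j\ge\frac{15}{16}a_j$. With $\Gamma_j=(1+a_j)/\bar a_j$, it follows that
\begin{equation}
\Gamma_j\le1+\Big(1+\frac q2\Big)p^2,\qquad \frac{\pi_j}{\bar a_j^2}\le\frac{16}{15}\Big(1+\frac q2\Big)p^2 .
\label{eq:Gamma}
\end{equation}
We will also use the identities
\begin{equation}
\frac{\pi_j}{\bar a_j}=1-\Gamma_j(\bar a_j-a_j),\qquad (1-r_j)(a_l-a_j)=D_{jl}+a_l(r_l-r_j).
\label{eq:id}
\end{equation}

\emph{2) Reduction to one sign.} For the first claim, it suffices to treat the cases $r\ge\one$ and $r\le\one$. Indeed, let $r^+=\max(r,\one)$ and $r^-=\min(r,\one)$, with associated vectors $\delta^\pm$ and $\bar r^\pm$. Then $\mathcal E(\delta)\ge\mathcal E(\delta^+)+\mathcal E(\delta^-)$ and $\psi(r_j)=\psi(r_j^+)+\psi(r_j^-)$. Since $\bar r^-\le\bar r\le\bar r^+$ and $\psi$ is convex and non-negative, $\psi(\bar r_j)\le\psi(\bar r^+_j)+\psi(\bar r^-_j)$. As $\theta<1$, the value of $\Delta-\theta\mathcal E$ at $r$ is at least the sum of its values at $r^+$ and $r^-$.

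\emph{3) Decomposition over pairs.} Set $z_{jl}=r_l/r_j-1$, with one exception. In the case $r\le\one$, if $r_l>r_j$, set $z_{jl}=\mu+\mu^2$ with $\mu=1-r_j/r_l$, which is at most $r_l/r_j-1$. In both cases $z_{jl}>-1$, and for fixed $j$ it is an increasing function of $r_l$. Let
\begin{equation*}
v_j=\sum_{l\ne j}S_{jl}a_lz_{jl},\qquad \tilde v_j=\sum_{l\ne j}S_{jl}a_l(r_l-r_j),\qquad \bar D_j=\sum_{l\ne j}S_{jl}D_{jl}.
\end{equation*}
Without the exception, $r_j(1+v_j/\bar a_j)=\bar r_j$. With it, $r_j(1+v_j/\bar a_j)\le\bar r_j\le1$, and $\psi$ decreases on $(0,1]$. By (\ref{eq:mass}), $v_j/\bar a_j\ge-1/16$. Using $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, we obtain
\begin{equation*}
\psi(r_j)-\psi(\bar r_j)\ge\psi(r_j)-\psi\Big(r_j\Big(1+\frac{v_j}{\bar a_j}\Big)\Big)\ge(1-r_j)\frac{v_j}{\bar a_j}-\frac{v_j^2}{\bar a_j^2}.
\end{equation*}
By (\ref{eq:id}), $(1-r_j)(\bar a_j-a_j)=\bar D_j+\tilde v_j$. Multiplying by $\pi_j$ and summing thus gives
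\begin{equation}
\Delta(x)\ge\sum_{j<l}S_{jl}Q_{jl}-\sum_jR_j,
\label{eq:split}
\end{equation}
where
\begin{equation*}
Q_{jl}=D_{jl}^2+(1-r_j)a_lz_{jl}+(1-r_l)a_jz_{lj},\qquad
R_j=\Gamma_jv_j(\bar D_j+\tilde v_j)+\frac{\pi_j}{\bar a_j^2}v_j^2 .
\end{equation*}

\emph{4) The pair terms.} Let $\theta>0$, so that $p<2$ and $q<1$. Put $P_{jl}=P_{lj}=Q_{jl}/(1-p/2)$. We claim that, for every ordered pair,
\begin{equation}
D_{jl}^2\le P_{jl},\qquad a_l(r_l-r_j)z_{jl}\le P_{jl},\qquad a_lz_{jl}^2\le4P_{jl}.
\label{eq:pair}
\end{equation}
Write $D=D_{jl}$. If $r\ge\one$, let $z=z_{jl}$. Then $z_{lj}=-z/(1+z)$, and (\ref{eq:id}) gives
\begin{equation}
Q_{jl}=D^2+Dz+a_lr_jz^2+\frac{a_jz^2}{1+z}.
\label{eq:Q}
\end{equation}
Since $a_lr_j\ge p^{-2}$, we have $|Dz|\le\frac p2(D^2+a_lr_jz^2)$. Hence $P_{jl}\ge D^2+a_lr_jz^2$, and (\ref{eq:pair}) follows from $r_l-r_j=r_jz$ and $r_j\ge1$.

If $r\le\one$, label the pair so that $r_j\ge r_l$. Set $t=r_j-r_l$ and $\mu=t/r_j$, so that $z_{jl}=-\mu$ and $z_{lj}=\mu+\mu^2$. Now (\ref{eq:id}) gives
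\begin{equation*}
Q_{jl}=D^2-D\mu+a_lt\mu+a_j(1+t)\mu^2 .
\end{equation*}
Since $|D\mu|\le\frac p2(D^2+a_j\mu^2)$, we get $P_{jl}\ge D^2+a_lt\mu+a_j(1+t)\mu^2$ and $|D\mu|\le P_{jl}$. This proves the first inequality of (\ref{eq:pair}). It proves the second for both orders, because $a_jt(\mu+\mu^2)=a_j(r_j+t)\mu^2$. For the third, $a_jz_{lj}^2\le4a_j\mu^2\le4P_{jl}$, and it remains to bound $a_l\mu^2$ when $a_l>a_j$. In that case
\begin{equation*}
D=a_l(1-r_l)-a_j(1-r_j)\ge(a_l-a_j)(1-r_l)\ge(a_l-a_j)\mu,
\end{equation*}
so $a_l\mu^2\le a_j\mu^2+D\mu\le2P_{jl}$.

\emph{5) The remainders.} Let $\Sigma_j=\sum_{l\ne j}S_{jl}P_{jl}$. By Cauchy--Schwarz, (\ref{eq:mass}) and (\ref{eq:pair}), we have $v_j^2\le2q\Sigma_j$ and $\bar D_j^2\le\frac12qp^2\Sigma_j$. Both $z_{jl}$ and $r_l-r_j$ increase with $r_l$, so Chebyshev's sum inequality with weights $S_{jl}a_l$ gives
\begin{equation*}
v_j\tilde v_j\le\frac q2\sum_{l\ne j}S_{jl}a_l(r_l-r_j)z_{jl}\le\frac q2\Sigma_j .
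\end{equation*}
Using (\ref{eq:Gamma}) with $q<1$, and then $1.9p^2\le2p+p^3$, we find
\begin{equation*}
R_j\le\frac q2\Big[\Gamma_j(1+2p)+\frac{4\pi_j}{\bar a_j^2}\Big]\Sigma_j
\le\frac q2\big(1+2p+7.9p^2+3p^3\big)\Sigma_j\le\frac q2(1+p)^4\Sigma_j .
\end{equation*}
Since $\sum_j\Sigma_j=2\sum_{j<l}S_{jl}P_{jl}$, inequality (\ref{eq:split}) yields $\Delta(x)\ge\theta\sum_{j<l}S_{jl}P_{jl}\ge\theta\,\mathcal E(\delta)$.

\emph{6) The local claim.} Take $z_{jl}=r_l/r_j-1$ for all pairs, with no sign condition. Then (\ref{eq:split}) and (\ref{eq:Q}) hold, and $z_{jl}=(1+o(1))(r_l-r_j)$ as $x\to x^*$. Let $\mathcal Y=\sum_{j<l}S_{jl}(a_j+a_l)(r_j-r_l)^2$. Since $|Dz|\le\frac p{\sqrt8}\big(D^2+(a_j+a_l)z^2\big)$, formula (\ref{eq:Q}) gives
\begin{equation*}
\sum_{j<l}S_{jl}Q_{jl}\ge\Big(1-\frac p{\sqrt8}-o(1)\Big)(\mathcal E+\mathcal Y).
\end{equation*}
By Cauchy--Schwarz and (\ref{eq:mass}), both $\sum_jv_j^2$ and $\sum_j\tilde v_j^2$ are at most $(1+o(1))\frac q2\mathcal Y$, and $\sum_j\bar D_j^2\le qp^2\mathcal E$. By (\ref{eq:Gamma}) with $q<2$,
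\begin{equation*}
\sum_jR_j\le(1+o(1))\,\frac q2\big[(1+2p^2)(1+p)+3p^2\big](\mathcal E+\mathcal Y).
\end{equation*}
The bracket is at most $(1+p)^4$, so $\Delta(x)\ge(\theta_{\rm loc}-o(1))(\mathcal E+\mathcal Y)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:conv}}

\emph{Existence.} Let $R=\|y\|_1/s$, and consider the compact convex set
\begin{equation*}
\mathcal K=\Big\{x\ge0:\ \|x\|\le R,\ \sum_{j:A_{ij}>0}x_j\ge\frac{\tau y_i}{R+\tau s}\ \text{for all }i\Big\}.
\end{equation*}
For $x\in\mathcal K$ we have $u=Sx\ge x/2$, so $(Au)_i>0$ whenever $y_i>0$. The larger root $x^+$ of (\ref{eq:T}) is then non-negative and continuous in $x$. Summing (\ref{eq:T}) over the pixels gives
\begin{equation*}
\|x^+\|^2+\tau s\|x^+\|_1=\ip u{x^+}+\tau\|y\|_1\le R\,(\|x^+\|+\tau s),
\end{equation*}
and hence $\|x^+\|\le R$. Next, $(R+\tau s)x_j^+\ge u_jB_j(u)$, and the right-hand side sums to at least $\tau y_i$ over the support of row $i$. So $x^+\in\mathcal K$. The same computation for any $x>0$ with $\|x\|\le R$ shows that $\mathcal K$ is not empty. Brouwer's theorem gives a fixed point, which is non-zero. By (\ref{eq:T}), the neighbors of a positive pixel are positive. The graph is connected, so the fixed point is positive.

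\emph{1)} We use the notation of Lemma \ref{lem:den}. Let $x^+=T(Sx)$ and $\delta^+=x^+-x^*$. Since $S$ is positive semidefinite, $2\ip{S\delta}{\delta^+}\le\ip{S\delta}{\delta}+\ip{S\delta^+}{\delta^+}$, that is,
\begin{equation*}
\ip{\delta^+-S\delta}{\delta^+}\ge\tfrac12\|\delta^+\|^2+\tfrac12\mathcal E(\delta^+)-\tfrac12\|\delta\|^2+\tfrac12\mathcal E(\delta).
\end{equation*}
Insert this in Lemma \ref{lem:data}, with $u=Sx$ and $u^*=Sx^*$, and then apply Lemma \ref{lem:den}:
\begin{equation*}
\mathcal L(x^+)\le\mathcal L(x)-\Delta(x)-\tau\sum_iy_i\psi\Big(\frac{(ASx)_i}{(ASx^*)_i}\Big)\le\mathcal L(x)-\tau\mathcal D(x).
\end{equation*}
Summing over the iterations gives the $1/N$ bound.

The iterates stay in a sublevel set of $\mathcal L$, which is a compact subset of $(0,\infty)^d$. On this set, each term $\psi(t)$ is comparable to $(t-1)^2$. The quadratic form $g(\delta)+\sum_iy_i(AS\delta)_i^2$ is positive definite, because $g$ vanishes only on constants and $AS\one>0$. Therefore $\mathcal D\ge\gamma\mathcal L$ on this set for some $\gamma>0$. So $\mathcal L(x^{(n)})$, which dominates $\frac12\|x^{(n)}-x^*\|^2$, decays geometrically.

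\emph{2)} The same argument applies on every small enough sublevel set of $\mathcal L$, with $\theta$ replaced by $\theta_{\rm loc}/2$. \qed

\subsection{Proof of Theorem \ref{th:sharp}}

Assume $\tau s=1$, and let $e=\tau\lambda L\in(0,1)$.

\emph{1) Interpolation with three bins.} Let $u,b>0$ and $M=\ip bu$. Given $v$ with $\|v/b\|_\infty<1$, set $b_\pm=(b\pm v)/2$. Let $A$ have rows $\kappa b_+$, $\kappa b_-$ and $s\one-\kappa b$, with $\kappa>0$ small, and let $\tau y=(\ip{b_+}u,\ip{b_-}u,0)$. Then $A$ is positive with sensitivity $s$, and
\begin{equation*}
B(\cdot)=\sum_\pm b_\pm\frac{\ip{b_\pm}u}{\ip{b_\pm}{\cdot}},\qquad B(u)=b .
\end{equation*}

Let $\tilde u,\tilde b>0$ satisfy $\ip{\tilde b}{\tilde u}=M$, and set $z=b-\tilde b\,\ip b{\tilde u}/M$, so that $\ip z{\tilde u}=0$. Suppose that
\begin{equation}
\ip z{\tilde u-u}-M\|z/b\|_\infty^2>0 .
\label{eq:two}
\end{equation}
Then we may take $v=z/\gamma$ with $\gamma=(\ip z{\tilde u-u}/M)^{1/2}$. This gives $\ip{b_\pm}u=M(1\mp\gamma)/2$ and $\ip{b_\pm}{\tilde u}=\ip b{\tilde u}/2$. Hence $B(\tilde u)=M(b-z)/\ip b{\tilde u}=\tilde b$.

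We also need an infinitesimal version. Let $(\tilde u,\tilde b)$ depend smoothly on $t$, with value $(u,b)$ at $t=0$ and with $\ip{\tilde b}{\tilde u}=M$. Denote the derivatives at $0$ by $\dot u,\dot b,\dot z$. Then $\dot z=-\dot b-b\ip b{\dot u}/M$ and $\ip{\dot z}u=0$. Suppose that
\begin{equation}
\ip{\dot z}{\dot u}-M\|\dot z/b\|_\infty^2>0 .
\label{eq:inf}
\end{equation}
Take $v=\dot z/\gamma$ with $\gamma=(\ip{\dot z}{\dot u}/M)^{1/2}$. The Jacobian of $B$ at $u$ is $-(bb^\top+vv^\top)/M$, and it maps $\dot u$ to $\dot b$. Hence $B(\tilde u)=\tilde b+O(t^2)$.

\emph{2) The images.} Take the path graph on $d\ge3$ pixels, with $w_{12}=L/2-\nu$ and weight $\nu$ on the other edges. For small $\nu>0$, it is connected and its constant is $L$. Given $\alpha,\beta\in\R$ and $0<\tilde\xi<d\xi/2$, set
\begin{equation*}
x=(\xi+\eta\alpha,\ \xi-\eta\alpha,\ \xi,\dots,\xi),\qquad
\tilde x=(\tilde\xi+\eta\beta,\ \tilde\xi-\eta\beta,\ \zeta,\dots,\zeta),\qquad
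\hat x=x+\mu(\tilde x-x),
\end{equation*}
\begin{equation*}
u=Sx,\qquad b=\frac{x(1+x-u)}u,\qquad \tilde u=S\tilde x,\qquad \tilde b=\frac{\hat x(1+\hat x-\tilde u)}{\tilde u}.
\end{equation*}
The parameters $(\eta,\nu,\mu)$ are close to $(0,0,1)$, where $b=\tilde b=\one$. We choose $\zeta$ so that $\ip{\tilde b}{\tilde u}=M$. At $(0,0,1)$ this equation is $2\tilde\xi+(d-2)\zeta=d\xi$, so the implicit function theorem gives a smooth positive solution. It satisfies $\zeta=\xi$ when $(\tilde\xi,\beta)=(\xi,\alpha)$.

By (\ref{eq:T}), $B(u)=b$ makes $x$ a fixed point. If (\ref{eq:two}) holds with $\mu=1$, step 1 makes $\tilde x$ a second fixed point. Now let $\tilde\xi=\xi+t$ and $\beta=\beta(t)$ with $\beta(0)=\alpha$. If (\ref{eq:inf}) holds, step 1 gives $T(S\tilde x)=x+\mu(\tilde x-x)+O(t^2)$, so $\mu$ is an eigenvalue of the Jacobian at $x$.

Both conditions are open. It is thus enough to check them for $\nu=0$, $\mu=1$ and all small $\eta>0$. We then increase $\nu$ slightly, and for instability we also increase $\mu$.

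\emph{3) Expansion.} Let $\nu=0$ and $\mu=1$. Then $b_j=\tilde b_j=1$ for $j\ge3$, and
\begin{equation*}
u_{1,2}=\xi\pm\eta(1-e)\alpha,\qquad
b_{1,2}=1\pm\eta e\alpha\Big(1+\frac1\xi\Big)-\eta^2e\alpha^2\chi(\xi)+O(\eta^3),\qquad
\chi(\xi)=\frac{1-e(1+\xi)}{\xi^2}.
\end{equation*}
The same formulas with $(\tilde\xi,\beta)$ give $\tilde u$ and $\tilde b$. Let $W=\beta(1+1/\tilde\xi)-\alpha(1+1/\xi)$. The first-order terms cancel in $\ip b{\tilde u}-M=\ip{b-\tilde b}{\tilde u}$ and in $\ip{\tilde b}{\tilde u-u}=\ip{b-\tilde b}u$, so both are $O(\eta^2)$. Therefore
\begin{equation*}
\ip z{\tilde u-u}=\ip{b-\tilde b}{\tilde u-u}+O(\eta^4),\qquad z/b=\eta eW\,(-1,1,0,\dots,0)+O(\eta^2),\qquad M=d\xi+O(\eta^2).
\end{equation*}
The left-hand side of (\ref{eq:two}) is then $-2e\eta^2\Theta+O(\eta^3)$, with
\begin{equation*}
\Theta=(1-e)(\beta-\alpha)W+(\tilde\xi-\xi)\big(\alpha^2\chi(\xi)-\beta^2\chi(\tilde\xi)\big)+\tfrac12ed\xi W^2 .
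\end{equation*}
The expansions of $\ip z{\tilde u-u}$ and $z/b$ are Taylor expansions of smooth functions of $(\eta,t)$, so they can be differentiated in $t$. The left-hand side of (\ref{eq:inf}) is thus $-2e\eta^2\Theta_2+O(\eta^3)$, where $\Theta_2=\lim_{t\to0}\Theta/t^2$. It remains to make $\Theta$ or $\Theta_2$ negative.

\emph{4) Dark levels.} Take $d=3$. As $\lambda\to0$, we have $e\to0$, and $\Theta$ tends to
\begin{equation*}
(\beta-\alpha)^2+(\beta\xi-\alpha\tilde\xi)\Big(\frac\beta{\tilde\xi^2}-\frac\alpha{\xi^2}\Big).
\end{equation*}
This quadratic form in $(\alpha,\beta)$ has discriminant $(1/\xi-1/\tilde\xi)^2\big(1-4(\xi+\tilde\xi)\big)$. If $\xi<1/4$ and $\tilde\xi$ is small, it takes negative values, so $\xi$ is ambiguous for small $\lambda$. For $\alpha=\xi$ and $\beta(t)=\xi+4t/3$, the limit of $\Theta_2$ is $\frac29(8-1/\xi)$, which is negative if $\xi<1/8$.

\emph{5) Bright levels.} Take $\alpha=\xi/(1+\xi)$ and $\beta=\tilde\xi/(1+\tilde\xi)$. Then $W=0$ and
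\begin{equation*}
\Theta=\frac{(\tilde\xi-\xi)^2}{(1+\xi)(1+\tilde\xi)}\Big(\frac1{1+\xi}+\frac1{1+\tilde\xi}-e\Big).
\end{equation*}
If $e(1+\xi)>1$, this is negative for large $\tilde\xi$, and we take $d>2\tilde\xi/\xi$. If $e(1+\xi)>2$, then $\Theta_2<0$, and we take $d=3$. In the original units, $e(1+\xi)$ is $\lambda L(\tau+\xi/s)$, which gives the stated thresholds. \qed

\subsection{Proof of Theorem \ref{th:univ}}

Call \emph{slice} an affine map $\zeta\mapsto z+N\zeta$ from $\overline{\mathcal B}$ into $\mathcal O$. To a finite family of slices we associate a vector field and a matrix field on $\overline{\mathcal B}$:
\begin{equation*}
W(\zeta)=\sum_iN_i^\top V(z_i+N_i\zeta),\qquad M(\zeta)=\sum_iN_i^\top\diag\big(\omega(z_i+N_i\zeta)\big)N_i .
\end{equation*}
Steps 1--3 choose the slices so that $-\tau M^{-1}W$ is close to a multiple of $Z$. Step 4 shows that the algorithm follows this field.

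Let $\mathcal C$ be the uniform closure of the positive multiples of the pairs $(W,M)$. Families can be merged and repeated, so $\mathcal C$ is a convex cone. Let $\mathcal W$ be the uniform closure of the set of its first components. Then $\mathcal W_0=\mathcal W\cap(-\mathcal W)$ is a linear space.

\emph{1) $\mathcal W_0$ contains all fields of degree at most $2$.} Suppose that $\mathcal W_0$ contains all fields of degree less than $r$. Expand the field of the slice $z+\epsilon N\zeta$ in powers of $\epsilon$, subtract the terms of degree less than $r$ in $\zeta$, and divide by $\epsilon^{r+1}$. Letting $\epsilon\to0$ shows that
\begin{equation*}
F_r(\zeta)=N^\top V^{(r)}(z)[N\zeta,\dots,N\zeta]
\end{equation*}
belongs to $\mathcal W$ for every $z\in\mathcal O$ and every matrix $N$. For even $r$, replacing $N$ by $-N$ shows that $F_r\in\mathcal W_0$. Below, $\ell,\ell'\in\R^k$ are arbitrary, $j,l$ are given by (b), and $G=\partial_j\partial_lg_0$. Note that $\partial_lV_j=\omega_jG$ and $\partial_jV_l=\omega_lG$.

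\emph{Degree 0.} By (a), $V$ is not identically zero, so we obtain all constant fields.

\emph{Degree 1.} For $N=v\ell^\top$, the matrix of $F_1$ is $\ip v{V'(z)v}\ell\ell^\top$. By (a), all symmetric matrices give fields in $\mathcal W_0$. For $N=e_j\ell^\top+e_l\ell'^\top$, where $e_j,e_l$ are coordinate vectors, the antisymmetric part of the matrix is $\frac12(\omega_j-\omega_l)G\,(\ell\ell'^\top-\ell'\ell^\top)$. By (b), the scalar factor is non-zero somewhere, and exchanging $\ell$ with $\ell'$ changes the sign. So we obtain all linear fields.

\emph{Degree 2.} Take $N=v\ell^\top+t\,v'\ell'^\top$. Then $F_2$ is a polynomial in $t$ with values in the linear space $\mathcal W_0$, so its coefficient of $t$ is in $\mathcal W_0$. This coefficient is
\begin{equation}
\alpha\,\ip\ell\zeta^2\ell'+2\beta\,\ip\ell\zeta\ip{\ell'}\zeta\,\ell,\qquad
\alpha=\ip{v'}{V''(z)[v,v]},\quad \beta=\ip v{V''(z)[v,v']}.
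\label{eq:quad}
\end{equation}
The fields $\ip\ell\zeta^2\ell'$ span all homogeneous quadratic fields. It therefore suffices to find one choice of $(z,v,v')$ with $\alpha\ne\beta$, and one with $\alpha=\beta\ne0$.

Suppose that $\alpha=\beta$ always, and write $\Phi(v';v,w)=\ip{v'}{V''(z)[v,w]}$. Polarization gives $2\Phi(v';v,w)=\Phi(v;w,v')+\Phi(w;v,v')$. Adding $\Phi(v';v,w)$ to both sides shows that $\Phi$ is fully symmetric. Then $\partial_lV_j-\partial_jV_l$ is constant on $\mathcal O$, which contradicts (b).

For the second choice, take $v'=v$, and suppose that $\ip v{V''(z)[v,v]}$ always vanishes. Its coefficients of $v_j^3$ and $v_j^2v_l$ give $\partial_j^2V_j=0$ and $2\partial_j\partial_lV_j+\partial_j^2V_l=0$. Hence
\begin{equation*}
\partial_j^2(\omega_jG)=0,\qquad \partial_j\big((2\omega_j+\omega_l)G\big)=0 .
\end{equation*}
Near a point where $G\ne0$, the ratio $\omega_j/(2\omega_j+\omega_l)$ is then affine in $z_j$. This is impossible, because it is a non-constant rational function of $z_j$ that is bounded on $(0,\infty)$.

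\emph{2) Control of $M$.} By (a) and the connectedness of $\mathcal O\times(\R^{d_0}\setminus\{0\})$, there are $z$ and $v\ne0$ with $\ip v{V'(z)v}=0$. Consider the two slices $z\pm\epsilon v\ip\ell\zeta$. Their pair, divided by $\epsilon^2$, tends to $(0,\,2\ip v{\omega(z)v}\ell\ell^\top)$. Hence $(0,I)\in\mathcal C$.

By step 1, there is $(W_1,M_1)\in\mathcal C$ with $\|W_1+Z\|<\eta/4$ on $\overline{\mathcal B}$. For $R>0$, the pair $(W_1,M_1+RI)$ is in $\mathcal C$, and $R(M_1+RI)^{-1}W_1\to W_1$ uniformly as $R\to\infty$. Fix $R$ large and set $\kappa=\tau/R$. The field $M^{-1}W$ is unchanged when a pair is multiplied by a constant. So there is a finite family with $M$ positive definite and
\begin{equation}
\|\tau M^{-1}W+\kappa Z\|<\kappa\eta/2\quad\text{on }\overline{\mathcal B}.
\label{eq:approx}
\end{equation}

\emph{3) Conservation of counts.} Let $\mu=\sum_iN_i^\top s_0$. Since $V$ is not constant, the vectors $(\ip{s_0}v,\ip{V(z)}v)$ span $\R^2$. Choose $(z,v)$ and $(z',v')$ for which these two vectors add up to $(-1,0)$. Add to the family $J$ copies of each of the slices $z+J^{-1}v\ip\mu\zeta$ and $z'+J^{-1}v'\ip\mu\zeta$. This changes $(W,M)$ by $O(1/J)$, so (\ref{eq:approx}) still holds for large $J$. It also makes $\sum_iN_i^\top s_0=0$.

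\emph{4) The inverse problem.} Let $K$ be the number of slices. Stack the $z_i$ into $\bar x$ and the $N_i$ into $N$, and let $s=(s_0,\dots,s_0)$ and $d=Kd_0$. The matrix $N$ is injective because $M$ is positive definite, and $N^\top s=0$. Let $P$ be the orthogonal projector onto $(\ran N)^\perp$. For small $\epsilon>0$, the matrix
\begin{equation*}
A=\begin{pmatrix}\one s^\top/(2d)+\epsilon P\\ \one s^\top/(2d)-\epsilon P\end{pmatrix}
\end{equation*}
has positive entries, sensitivity $s$ and kernel $\ran N$. Set
\begin{equation*}
y=A\bar x,\qquad H=A^\top\diag(1/y)A,\qquad \Omega(x)=\diag(\one+\tau s/x),\qquad \mathcal M=\bar x+N\overline{\mathcal B}.
\end{equation*}
For $x_0\in\mathcal M$ we have $B(x_0)=\tau s$, so $T(x_0)=x_0$. Differentiating (\ref{eq:T}) gives
\begin{equation*}
T'(x_0)=I-\tau\,\Omega(x_0)^{-1}H .
\end{equation*}
By Cauchy--Schwarz, $(Av)_i^2\le y_i\sum_jA_{ij}v_j^2/(x_0)_j$, so $\tau H\preceq\diag(\tau s/x_0)\prec\Omega(x_0)$. The symmetric matrix $I-\tau H^{1/2}\Omega(x_0)^{-1}H^{1/2}$ thus has its eigenvalues in $(0,1)$ on $\ran H$. Write $|v|_H=\|H^{1/2}v\|$. By compactness, there is $\gamma<1$ such that
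\begin{equation}
|T'(x_0)v|_H\le\gamma|v|_H\qquad\text{for all }x_0\in\mathcal M,\ v\in\R^d .
\label{eq:contr}
\end{equation}

Define
\begin{equation*}
c(x)=\big(N^\top\Omega(x)N\big)^{-1}N^\top\Omega(x)\,(x-\bar x).
\end{equation*}
For $x_0=\bar x+N\zeta$, we have $c(x)-\zeta=(N^\top\Omega(x)N)^{-1}N^\top\Omega(x)(x-x_0)$. So $c(x_0)=\zeta$ and $c'(x_0)=M(\zeta)^{-1}N^\top\Omega(x_0)$. Since $N^\top H=0$,
\begin{equation}
c'(x_0)T'(x_0)=c'(x_0),\qquad c'(x_0)\nabla g(x_0)=M(\zeta)^{-1}W(\zeta).
\label{eq:slow}
\end{equation}

Fix an open neighborhood $\mathcal N$ of $\mathcal M$ that is relatively compact in $\mathcal O^K$. Let $C_1>0$ bound $\tau|\nabla g|_H$ on $\mathcal N$, let $C=C_1/(1-\gamma)$, and set
\begin{equation*}
\mathcal U=\{x\in\mathcal N:\ c(x)\in\mathcal B,\ |x-\bar x|_H<C\lambda\}.
\end{equation*}
This open set contains $\bar x+N\mathcal B$, so $c(\mathcal U)=\mathcal B$.

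Let $x\in\mathcal U$, $\zeta=c(x)$ and $x_0=\bar x+N\zeta$. The vector $x-x_0$ is the image of $x-\bar x$ under a projector that is bounded on $\mathcal N$ and vanishes on $\ran N=\ker H$. Hence $x-x_0=O(\lambda)$. This estimate and the following ones are uniform on $\mathcal U$. The next iterate is
\begin{equation*}
x^+=x_0+T'(x_0)\big(x-x_0-\tau\lambda\nabla g(x_0)\big)+O(\lambda^2),
\end{equation*}
which lies in $\mathcal N$ for small $\lambda$. By (\ref{eq:contr}) and $\gamma(C+C_1)<C$,
\begin{equation*}
|x^+-\bar x|_H\le\gamma(C+C_1)\lambda+O(\lambda^2)<C\lambda .
\end{equation*}
So $x^+\in\mathcal U$ whenever $c(x^+)\in\mathcal B$. Finally, $c(x)=c(x_0)$ gives $c'(x_0)(x-x_0)=O(\lambda^2)$. By (\ref{eq:slow}),
\begin{equation*}
c(x^+)-c(x)=-\tau\lambda\,M(\zeta)^{-1}W(\zeta)+O(\lambda^2).
\end{equation*}
Together with (\ref{eq:approx}), this proves (\ref{eq:euler}) for small $\lambda$. \qed

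\subsection{Proof of Corollary \ref{cor:osc}}

We use a standard quadratic oscillator. Take $k=3$, the ball $\mathcal B$ of radius $2$, and
\begin{equation*}
Z(\zeta)=\big((1-\zeta_3)\zeta_1-\zeta_2,\ \ (1-\zeta_3)\zeta_2+\zeta_1,\ \ \rho-\zeta_3\big),\qquad \rho=\zeta_1^2+\zeta_2^2 .
\end{equation*}
Then $\|Z\|^2\ge\rho$. Along the flow, $\dot\rho=2(1-\zeta_3)\rho$ and $\dot\zeta_3=\rho-\zeta_3$. At $(1,1)$, the Jacobian of this planar system has trace $-1$ and determinant $2$. Hence some positive definite quadratic form $\Lambda$ in $(\rho-1,\zeta_3-1)$ is a strict local Lyapunov function.

View $\Lambda$ as a function of $\zeta$. Choose $\epsilon>0$ such that $\{\Lambda\le\epsilon\}\subset\mathcal B\cap\{\rho>1/4\}$ and $\ip{\nabla\Lambda}Z<0$ on the compact set $\{\epsilon/2\le\Lambda\le\epsilon\}$. Choose $0<\eta<1/4$ such that $\ip{\nabla\Lambda}Z+\eta\|\nabla\Lambda\|<0$ on the latter set, and apply Theorem \ref{th:univ}.

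For small $\lambda$, a step satisfying (\ref{eq:euler}) decreases $\Lambda$ if it starts in $\{\epsilon/2\le\Lambda<\epsilon\}$, and it cannot reach the level $\epsilon$ from $\{\Lambda<\epsilon/2\}$. The non-empty open set $\{x\in\mathcal U:\Lambda(c(x))<\epsilon\}$ is therefore invariant. On it $\|Z\|\ge1/2$, so $\|c(x^{(n+1)})-c(x^{(n)})\|\ge\kappa\lambda/4$ for all $n$. Since $c$ is uniformly continuous on $\mathcal U$, the steps $\|x^{(n+1)}-x^{(n)}\|$ are bounded away from zero. \qed

\end{document}
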